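# From Mixing to Embedding: Sharp Object-Centric Representations for Stochastic Multi-Object Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-centric models describe $N$ interacting objects by boundedly many local features per object and act on these features linearly. We determine how much of a nonlinear stochastic system such a model can represent. We treat mixing systems on arbitrary graphs of bounded degree, with no perturbative or symmetry assumption. For controlled dynamics, let $s$ be the maximal correlation between the history–action pair and the next observation. One family of per-object features predicts every observable of the whole system with relative error $s^2$, and features attached to $k$ objects reach $s^{k+1}$. For reversible dynamics on finite alphabets with spectral gap $\gamma$, boundedly many quasi-local features per object evolve *exactly* linearly and capture all relaxation slower than $2\gamma$. These thresholds hold up to an arbitrarily small slack, with constants independent of $N$ and of the graph. They are optimal: for translation-invariant systems on tori, passing the $k$-th threshold takes order $N^{k+1}$ features of any kind. All results follow from a decomposition of slow observables into asymptotically independent clusters, which also gives a higher-order Poincaré inequality with the sharp constant $(k+1)\gamma$.

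## 1 Introduction

A system of $N$ objects has exponentially many independent observables, while a graph-based model keeps only $O(N)$ features. Whether so few features can support a linear description of nonlinear dynamics is the basic existence question behind these models.

**Controllable Embedding.** Li et al. (2020) assume a Koopman embedding whose dimension is linear in $N$. Cheng et al. (2025) carry this idea to stochastic control through conditional mean embeddings (Song et al., 2009). They write the conditional expectation operator as a block operator on per-object history–action features, analyze its estimation, and leave hypergraph features for future work. The block form itself is a modeling hypothesis. Known existence criteria, such as that of Shang et al. (2026), concern a single deterministic system.

**Spectra of Interacting Systems.** For independent objects, the relevant spectra are products of one-object spectra (Witsenhausen, 1975; Efron and Stein, 1981). Gur et al. (2022) give approximate decompositions for nearly product measures. Minlos (1996) constructs particle subspaces for the lattice stochastic Ising model at sufficiently high temperature. Kanade and Mossel (2015) assume a block structure of the spectrum in order to learn under Markov fields.

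The closest result is due to Chandrasekaran et al. (2026). For binary graphical models satisfying the mixing condition used here, they prove a degree-$r$ Poincaré inequality and compare every Glauber eigenvalue with its hypercube counterpart up to a constant factor. Their bounds are quantitative and cover some models of unbounded degree. However, a constant factor in the eigenvalues becomes a constant factor in the *exponent* of the number of modes. It therefore does not decide what $O(N)$ features capture.

We find the exact constant and the exact exponent. Our contributions are:

(1) **Sharp decomposition.** Orthogonally to the functions of $k$ local clusters, the contraction factor of a mixing system improves from its true value $\tau$ to $\tau^{k+1}$ (Theorem 1).

(2) **Existence of embeddings.** We obtain the error $s^{k+1}$ for controlled, possibly irreversible dynamics (Theorem 2), and an exact object-centric linear embedding for reversible dynamics (Theorem 3).

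(3) **Dimension law.** On every graph, the number of modes above a threshold is determined, up to a lower-order term, by products of object-centric modes (Theorem 4).

## 2 Preliminaries

**Notation and Setup.** Let $V$ be the sites of a finite graph of maximum degree at most $\Delta$. Write $\mathcal E_r(J)$ for the sites within distance $r$ of $J\subset V$, and $\mathcal E(v)=\mathcal E_1(v)$. Each site has a standard Borel alphabet with a reference probability measure $\nu_v$. A *field* is a law
$$\mu(dx)\propto \exp\Big(\sum_{\text{cliques }C}\Phi_C(x_C)\Big)\prod_v\nu_v(dx_v),\qquad \sum_{C\ni v}\sup|\Phi_C|\le\beta .$$
Norms refer to $L^2(\mu)$, the mean-zero subspace is $L^2_0$, and $\mathrm{sd}(f)=\|f-\mathbb Ef\|$. Let $E_B$ be the conditional expectation given the sites outside $B$, and put
$$D_v=I-E_v,\qquad D_B=\sum_{v\in B}D_v,\qquad D=D_V .$$
We call $\langle f,Df\rangle$ the *energy* of $f$. The tower and Markov properties give
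$$E_{B'}E_B=E_{B'}\ \text{ if }B\subset B',\qquad E_BE_{B'}=E_{B'}E_B\ \text{ if }\operatorname{dist}(B,B')\ge2. \tag{1}$$

**Definition 1 (Mixing).** Fix $\gamma_*>0$. A field is *mixing* if $D_B\succeq\gamma_*(I-E_B)$ for every $B\subset V$ and every pinning of the sites outside $B$.

Pinning a mixing field gives a mixing field on the induced graph. The condition follows from Dobrushin's condition (Wu, 2006) and, for finite alphabets with bounded marginals, from spectral independence (Chen et al., 2021). The latter covers chains at every coupling strength.

A *generator* is an operator $L=\sum_vL_v$ with
$$L_vf(x)=\int\kappa_v(x_{\mathcal E(v)},y)\,\big(f(x)-f(x^{v\to y})\big)\,\nu_v(dy),$$
where the rates $0\le\kappa_v\le b$ satisfy detailed balance. It is *nondegenerate* if all $\kappa_v\ge1/b$. We take $b\ge e^{2\beta}$, so that each $D_B$ is a generator.

Constants depend only on $\Delta,\beta,\gamma_*,b$, on the orders, radii and tolerances in the statement, and on the alphabet size when it is assumed finite. They never depend on $N$ or on the graph.

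**Problem Formulation.** Let $G$ be a graph of bounded degree on $N$ objects. We study two settings.

*(P1) Controlled dynamics.* Object $i$ has input $Z^i=(H^i,A^i)$, consisting of its history and action. The data law of $Z$ has density proportional to $\exp\sum_i\Phi_i(z^{\mathcal E(i)})$. Given $Z$, the next observations $O^i$ are independent with densities $p_i(o^i\mid z^{\mathcal E(i)})$. The $\Phi_i$ and $\log p_i$ are uniformly bounded. Thus $(Z,O)$ is a field on $2N$ sites, two sites being adjacent when their objects are within distance two. We assume that this field is mixing. The conditional embedding operator is $\mathcal Cf=\mathbb E[f(O)\mid Z]$, and its norm $s$ on mean-zero functions is the maximal correlation.

*(P2) Reversible dynamics.* The observations $O_t$ follow the semigroup $e^{-tL}$, where $L$ is a nondegenerate generator of a nonconstant mixing field on $G$. Its spectral gap is $\gamma$. Testing on a one-site function gives $\gamma\le2b$.

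A *transfer operator* is either $T=E_BE_{V\setminus B}E_B$, or $T=e^{-L}$ with $L$ nondegenerate. Let $\tau$ be its norm on $L^2_0$. In (P1), $B$ is the set of observation sites, so $T=\mathcal C\mathcal C^*$ and $\tau=s^2$. In (P2), $\tau=e^{-\gamma}$.

## 3 Framework of Object-Centric Embeddings

We first state the general inequality and apply it to (P1). We then give the exact embedding for (P2) and compare embeddings of different orders. The theorems are proved in the appendices.

### 3.1 Foundation: Clusters and a Sharp Inequality

**Definition 2 (Clusters).** For $J\subset V$ and $r\ge1$, let $\mathcal U_r(J)$ consist of the $u\in L^2(\mu)$ that depend only on $\mathcal E_r(J)$ and satisfy $E_{\mathcal E_r(v)}u=0$ for every $v\in J$. Thus $\mathcal U_r(\emptyset)$ is the constants. Let $\Pi_{J,r}$ be the orthogonal projection onto $\mathcal U_r(J)$, and set $W_{k,r}=\sum_{|J|\le k}\Pi_{J,r}$.

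**Theorem 1 (Sharp Cluster Inequality).** *For every $k\ge0$ and $\delta>0$ there is $r$ such that every transfer operator of every mixing field satisfies*
$$T\preceq(\tau^{k+1}+\delta)\,I+r\,W_{k,r}. \tag{2}$$

In (P2), Jensen's inequality turns (2), applied with a smaller tolerance, into a higher-order Poincaré inequality. If $f$ is orthogonal to every function of a union of $k$ balls of radius $r$, then
$$\langle f,Lf\rangle\ge\big((k+1)\gamma-\delta\big)\|f\|^2 .$$
The constant involves the true gap $\gamma$. The mixing constant $\gamma_*$, which may be much smaller, affects only $r$.

In (P1), the *embedding of order $k$ and depth $r$* is the closed span $\mathcal V_{k,r}$ of the functions of the inputs in $\mathcal E_r(J)$, where $J$ ranges over sets of at most $k$ objects.

**Theorem 2 (Embedding of Controlled Dynamics).** *In (P1), $s\le s_0$ for a constant $s_0<1$. For every $k\ge0$ and $\delta>0$ there is $r$ such that, for every square-integrable function $f$ of the full observation,*
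$$\operatorname{dist}\big(\mathbb E[f(O)\mid H,A],\ \mathcal V_{k,r}\big)\le(s^{k+1}+\delta)\,\mathrm{sd}(f).$$

For finite alphabets, let $\psi^i$ be the one-hot encoding of the inputs in $\mathcal E_r(i)$. Applying the theorem coordinatewise to any square-integrable Hilbert-valued feature $\psi^O$ gives operators with
$$\mathbb E[\psi^O\mid H,A]\approx\sum_{i_1,\dots,i_k}\mathcal C_{i_1\cdots i_k}\big[\psi^{i_1}\otimes\cdots\otimes\psi^{i_k}\big],$$
at the same relative error. The case $k=1$ is the tensor form of Cheng et al. (2025) with a depth-$r$ encoder.

The content lies in global observables, such as value functions, and locality of the dynamics alone does not suffice. For example, take independent uniform signs $Z^i$ on a path, noisy copies $Y^i$ with correlation $\rho$, and $O^i=Y^iY^{i+1}$. This system lies outside (P1). It has $s=\rho^2$, attained by all $\binom N2$ products $Z^iZ^j$, so order one does no better than order zero.

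### 3.2 Exact Embedding: Linear Dynamics with Bounded Dimension per Object

**Theorem 3 (Exact Object-Centric Embedding).** *In (P2), assume finite alphabets and let $0<\delta<\gamma$. There are a constant $d$, features $\psi=(\psi^1,\dots,\psi^N)$ with each $\psi^i$ valued in $\mathbb R^d$, and a symmetric matrix $0\preceq K\preceq2\gamma I$ with the following properties.*

*(a) Linearity. For all states $x$ and all $t\ge0$,*
$$\mathbb E[\psi(O_t)\mid O_0=x]=e^{-tK}\psi(x).$$

*(b) Decoding. For every $f$, the vector $w=\operatorname{Cov}(\psi,f)$ satisfies $|w|\le\mathrm{sd}(f)$ and*
$$\big\|\mathbb E[f(O_t)\mid O_0]-\mathbb Ef-w^\top e^{-tK}\psi(O_0)\big\|\le e^{-(2\gamma-\delta)t}\,\mathrm{sd}(f).$$

*(c) Locality. For every $\varepsilon>0$ there are a constant $\rho$, features $\tilde\psi^i$ depending only on $\mathcal E_\rho(i)$, and a matrix $\tilde K$ whose blocks vanish beyond distance $\rho$, such that $\|K-\tilde K\|\le\varepsilon$ and $\|w^\top(\psi-\tilde\psi)\|\le\varepsilon|w|$ for all $w$.*

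No gap in the spectrum near $2\gamma-\delta$ is required.

### 3.3 Comparison of Embedding Orders: Accuracy and Dimension

For finite alphabets, let $\tau=\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $T$ on $L_0^2$, and put
$$\mathsf N_k(\sigma)=\#\{i_1\le\dots\le i_k:\ \tau_{i_1}\cdots\tau_{i_k}\ge\sigma\}.$$
Thus $\mathsf N_1$ counts the actual modes, and $\mathsf N_k$ counts formal products of $k$ modes.

**Theorem 4 (Dimension Law).** *In (P1) or (P2) with finite alphabets, let $k\ge1$, $\delta>0$ and $\sigma\ge\tau^{k+1}+\delta$. Then:*

*(a) $\mathsf N_1(\sigma)\le CN^k$.*

*(b) $\mathsf N_1(\sigma)\le\mathsf N_k(\sigma-\delta)+CN^{k-1}$ and $\mathsf N_k(\sigma)\le\mathsf N_1(\sigma-\delta)+CN^{k-1}$.*

*(c) If the system is translation invariant on a discrete torus of fixed dimension and $\sigma\le\tau^k-\delta$, then $\mathsf N_1(\sigma)\ge cN^k-CN^{k-1}$, with $c>0$.*

By (c) and the Eckart–Young theorem, any $o(N^{k+1})$ features for such a system, local or not, have worst-case relative error at least $s^{k+1}-o(1)$ under linear decoding. Theorem 2 is therefore optimal, as is the rate $2\gamma$ in Theorem 3.

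*Table 1: Embeddings of different orders, up to the slack $\delta$.*

| Property | Constant | Object-centric | Hyperedges of size $k$ |
|---|---|---|---|
| Dimension | $1$ | $O(N)$ | $O(N^k)$ |
| Relative error in (P1) | $s$ | $s^2$ | $s^{k+1}$ |
| Rates captured at this dimension in (P2) | $<\gamma$ | $<2\gamma$ | $<(k+1)\gamma$ |

## 4 Application to Control

Consider a controlled Markov system with horizon $M$, a finite joint action set $\mathbb A$, and arbitrary global costs $c_t(O_t)\in[0,1]$. Let $H_t$ be the complete past. Suppose that, under uniformly random actions, each $(H_t,A_t,O_t)$ satisfies (P1) with maximal correlation at most $s$.

**Corollary 1.** *Take $r$ from Theorem 2, and let $\hat Q_t$ be the projection of the optimal action-value function $Q_t$ onto $\mathcal V_{k,r}$. The policy that is greedy for $\hat Q_t$ has excess cost at most $M^2|\mathbb A|^{M/2}(s^{k+1}+\delta)$ over the optimal centralized policy.*

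*Proof.* The function $Q_t$ is the conditional expectation of a function of $O_t$ with values in $[0,M]$. Hence $e_t=Q_t-\hat Q_t$ has norm at most $\frac M2(s^{k+1}+\delta)$.

The excess cost is the sum over $t$ of the expected advantage of the greedy action $\hat a$, along the greedy trajectory. This advantage is at most $|e_t(H_t,\hat a)|+|e_t(H_t,a^*)|$, where $a^*$ is optimal. Under any policy, $(H_t,A_t)$ has density at most $|\mathbb A|^t$ relative to the data law. Each of the two terms therefore has mean at most $|\mathbb A|^{t/2}\|e_t\|$. ∎

When boundedly many objects are actuated, the bound is independent of $N$, and one feature space serves all costs to any prescribed accuracy.

## 5 Conclusion

For mixing systems, object-centric linear models square the contraction factor, and each further hyperedge order gains exactly one more power. There are four limitations:

- The constants come from compactness and are not explicit.
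- Errors are measured in $L^2$ of the data law.
- Exact closure is proved for reversible dynamics without inputs, and the features need not determine the full state.
- The features in Theorem 2 depend jointly on history and action, so the theorem does not justify the additive split used for LQR.

## A Navigation for Reading

- **Appendix B** shows that distant clusters behave as independent copies of the system. The geometric idea is that of the Hunziker–van Winter–Zhislin theorem.
- **Appendix C** shows that clusters exhaust the functions of bounded energy. It uses a Bochner-type splitting of $D^2$ (cf. Boudou et al., 2006) and an averaging step in the spirit of Knabe (1988) and Oppenheim (2018). For binary alphabets, its conclusion is related to the low-degree approximation of Chandrasekaran et al. (2026), which is proved differently.
- **Appendix D** proves the theorems. Spectral filtering of local operators also appears in Haegeman et al. (2013), who assume an isolated band.
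- **Appendix E** contains three auxiliary lemmas, which do not depend on the rest.

## B Theoretical Foundation

### B.1 Cluster Sums

A *cluster sum* of order $k$ and radius $r$ is an expression $u=\sum_{|J|\le k}u_J$ with $u_J\in\mathcal U_r(J)$. Put $|u|^2=\sum_J\|u_J\|^2$ and $M_{k,r}=(1+k(\Delta+1)^{2r})^k$.

**Lemma 1.** *Let $u$ be such a sum and let $L$ be a generator.*

*(a) $\mathcal U_r(J)$ increases with $r$. It is orthogonal to $\mathcal U_r(J')$ unless $J\subset\mathcal E_{2r}(J')$ and $J'\subset\mathcal E_{2r}(J)$. Consequently $\|u\|^2\le M_{k,r}|u|^2$ and $\|W_{k,r}\|\le M_{k,r}$.*

*(b) $L\,\mathcal U_r(J)\subset\mathcal U_{r+1}(J)$, $|Lu|\le C|u|$, and $\|e^{cL}u\|\le C|u|$ for some $c>0$.*

*(c) For bounded continuous $\theta$ and $\varepsilon>0$ there is a polynomial $p$, independent of the field and of $L$, with $\|(I+L)(\theta(L)-p(L))u\|\le\varepsilon|u|$.*

*Proof.* (a) Monotonicity follows from (1). If $v\in J$ is farther than $2r$ from $J'$, then the projection $E_{\mathcal E_r(v)}$ kills $\mathcal U_r(J)$ and fixes $\mathcal U_r(J')$. Each space is thus non-orthogonal to at most $M_{k,r}$ of the spaces, and Cauchy–Schwarz gives the bounds.

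(b) The function $L_wu_J$ vanishes unless $w\in\mathcal E_r(J)$, and it depends only on $\mathcal E_{r+1}(J)$. Let $v\in J$. If $w\in\mathcal E_{r+1}(v)$, then $E_{\mathcal E_{r+1}(v)}L_w=0$, because $E_wL_w=0$. Otherwise $L_w$ commutes with $E_{\mathcal E_r(v)}$. In both cases $E_{\mathcal E_{r+1}(v)}L_wu_J=0$.

Each $L_w$ has norm at most $2b$ and adds at most $\Delta$ variables. With $q=k(\Delta+1)^r$, the function $L^mu_J$ is therefore a sum of at most $\prod_{l<m}(q+l\Delta)\le(q+\Delta)^m m!$ nonzero terms. By (a),
$$\|L^mu\|\le M_{k,r+m}^{1/2}\,(2b)^m(q+\Delta)^m\,m!\,|u|\le C^{m+1}m!\,|u| .$$
Summing the exponential series proves (b).

(c) Combine (b) with Lemma 6 for the weight $e^{-cx/2}$. ∎

### B.2 The Limit Space

Fix a sequence of mixing fields $\mu_n$ and a nonprincipal ultrafilter on the integers. All limits in $n$ are taken along it. Let $\mathfrak H$ be the ultraproduct of the spaces $L^2(\mu_n)$. This is the Hilbert space of bounded sequences, modulo null sequences, with $\langle f,g\rangle=\lim\langle f_n,g_n\rangle$. Uniformly bounded sequences of operators act on it.

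Let $\mathfrak F_k$ be the closure of the set of sequences of order-$k$ cluster sums with bounded radius and bounded $|u_n|$. Let $\mathfrak F$ be the closure of $\bigcup_k\mathfrak F_k$. We have $W_{k,r}f\in\mathfrak F_k$, and $|\langle f_n,u_n\rangle|^2\le|u_n|^2\langle f_n,W_{k,r}f_n\rangle$. Hence
$$f\perp\mathfrak F_k\iff\langle f,W_{k,r}f\rangle=0\ \text{ for all }r. \tag{3}$$

Let $\operatorname{sep}(J)$ be the least distance between two points of $J$, with value $\infty$ if $|J|\le1$. Let $\mathcal S_k$ consist of the sequences above that use only sets with $|J|=k$ and $\operatorname{sep}(J)>\ell_n$, for some $\ell_n\to\infty$. Let $\mathfrak S_k$ be its closure.

**Lemma 2.** $\mathfrak F_k=\mathfrak S_0\oplus\cdots\oplus\mathfrak S_k$.

*Proof.* A set with separation above $4r$ cannot lie in the $2r$-neighborhood of a smaller set. So orthogonality follows from Lemma 1(a).

For spanning, use induction on $k$ and consider a sequence $u_n$ that uses only sets of size $k$. Put
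$$m_n(\ell)=\sum_{\operatorname{sep}(J)\le\ell}\|u_{n,J}\|^2,\qquad m(\ell)=\lim m_n(\ell),\qquad m_\infty=\sup_\ell m(\ell).$$
Let $\ell_n$ be the largest $\ell\le n$ with $m_n(\ell)\le m_\infty+1/\ell$, or zero if there is none. Then $\ell_n\to\infty$ and $\lim m_n(\ell_n)=m_\infty$. For fixed $\ell$, split $u$ into three parts.

- The part with separation above $\ell_n$ lies in $\mathcal S_k$.
- The part with separation at most $\ell$ lies in $\mathfrak F_{k-1}$. Indeed, $\mathcal U_r(J)\subset\mathcal U_{r+\ell}(J\setminus v)$ when $v$ is within $\ell$ of another point of $J$, and each smaller set arises boundedly often.
- The remainder has squared norm at most $M_{k,r}(m_\infty-m(\ell))$.

Let $\ell\to\infty$. ∎

### B.3 Distant Clusters as Independent Copies

For a well-separated $k$-set $J$, place each cluster in its own copy of the system:
$$(\iota u_J)(x^1,\dots,x^k)=\frac1{\sqrt{k!}}\sum_{(v_1,\dots,v_k)}u_J\big(x^1_{\mathcal E_r(v_1)},\dots,x^k_{\mathcal E_r(v_k)}\big).$$
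The sum runs over the orderings of $J$. Each term is killed by $E_{\mathcal E_r(v_l)}$ acting on copy $l$, since the kernel of that operator involves only $\mathcal E_{r+1}(v_l)$. So $\iota u_J$ is a symmetric element of $(L^2_0)^{\otimes k}$. Set $\iota u=\sum_J\iota u_J$, and write $L^{[l]}$ for $L$ acting on copy $l$.

**Lemma 3.** *The map $\iota$ extends to an isometry from $\mathfrak S_k$ into the ultraproduct of the spaces $L_0^2(\mu_n)^{\otimes k}$. For any sequence of generators $L$ and bounded continuous $\theta$, the operator $\theta(L)$ preserves each $\mathfrak S_k$ and $\mathfrak F^\perp$. So does any sequence of transfer operators $T$, and $\iota T=T^{\otimes k}\iota$ on $\mathfrak S_k$.*

*Proof.* **Step 1: Isometry.** Let $J,J'$ have separation above $\ell_n$. Unless their points can be matched within distance $2r$, both $\langle u_J,u_{J'}\rangle$ and $\langle\iota u_J,\iota u_{J'}\rangle$ vanish, by Lemma 1(a).

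Otherwise the matching $v_l\leftrightarrow v_l'$ is unique. Put $F_l=\mathcal E_r(\{v_l,v_l'\})$. The first inner product integrates $u_Ju_{J'}$ against the joint law on $F_1,\dots,F_k$. The second integrates it against the product of the marginals. By Lemma 4 they differ by $o(1)\|u_J\|\|u_{J'}\|$. Each $J$ has at most $M_{k,r}$ partners, so $\|\iota u_n\|^2-\|u_n\|^2\to0$.

**Step 2: Intertwining.** Each $L_w$ affects at most one cluster of a well-separated $u_J$. Hence $L\mathcal S_k\subset\mathcal S_k$ and $\iota L=(\sum_lL^{[l]})\iota$ on $\mathcal S_k$, and likewise for polynomials.

Lemma 1(c) applies on both sides, because $\iota u$ is a cluster sum for the field $\mu^{\otimes k}$ and $\sum_lL^{[l]}$ is a generator of that field. So $\theta(L)$ preserves $\mathfrak S_k$ and $\iota\theta(L)=\theta(\sum_lL^{[l]})\iota$. Being self-adjoint, it also preserves $\mathfrak F^\perp$.

The choice $\theta(x)=e^{-x}$ handles $e^{-L}$. If $\theta(0)=1$ and $\theta=0$ on $[\gamma_*,\infty)$, mixing gives $\theta(D_B)=E_B$ and $\theta(\sum_lD_B^{[l]})=E_B^{\otimes k}$. This handles the other kind of transfer operator. ∎

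## C Theoretical Analysis: Completeness of Clusters

**Proposition 1.** *Every bounded sequence with bounded energy belongs to $\mathfrak F$.*

Call a class of mixing fields *complete* if this holds for all sequences of fields in the class. Put
$$\Gamma_R=\sum_{\operatorname{dist}(v,w)\le R}D_vD_w,\qquad R\ge1 .$$
Say that a class has *curvature $c$* if for every $\varepsilon>0$ there is $R$ such that all its fields satisfy
$$\Gamma_R\succeq cD-\varepsilon(I+D)^2. \tag{4}$$

By (1), $D_vD_w\succeq0$ unless $v$ and $w$ are adjacent. By Cauchy–Schwarz, the sum of $D_vD_w$ over any symmetric set of adjacent pairs lies between $-\Delta D$ and $\Delta D$. Therefore
$$-\Delta D\preceq\Gamma_R\preceq\Gamma_{R+1}\preceq D^2,\qquad (I+D_B)^2\preceq(1+\Delta)(I+D)^2. \tag{5}$$

The proof has three parts. Positive curvature implies completeness. Completeness improves the curvature to $\gamma_*$. This improvement pays for the loss in an induction over color classes.

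### C.1 Procedure 1: Curvature Implies Completeness

*Claim. A class that is closed under pinning and has curvature $c>0$ is complete.*

Let $\Lambda$ be the infimum of $\lim\langle f_n,Df_n\rangle$ over all sequences of fields in the class and all representatives of unit vectors $f\perp\mathfrak F$. Since $\mathfrak F$ contains the constants, $\Lambda\ge\gamma_*$.

It suffices to prove $\Lambda=\infty$. In that case $e^{-tD}$ kills $\mathfrak F^\perp$ for $t>0$, since it preserves that space and produces bounded energy. So $e^{-tD}f\in\mathfrak F$ for all $f$. Completeness follows from $\|f_n-e^{-tD}f_n\|^2\le t\langle f_n,Df_n\rangle$.

Suppose that $\Lambda<\infty$, and fix $\varepsilon>0$.

**Step 1: A uniform inequality.** There is $m$ such that every field in the class satisfies
$$D+mW_{m,m}\succeq(\Lambda-\varepsilon)I. \tag{6}$$
Otherwise choose unit vectors violating (6) with $m=n$. By (3) and the monotonicity of $W$, they define a unit vector in $\mathfrak F^\perp$ of energy at most $\Lambda-\varepsilon$, which is impossible.

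**Step 2: Removing one cluster.** Take $R$ from (4). Fix $v$, pin the ball $\mathcal E_R(v)$, and let $F$ be its complement. Apply (6) to the function $D_vf$ in the pinned field, and integrate over the pinning:
$$\langle D_vf,D_FD_vf\rangle+m\sum_{J\subset F,\ |J|\le m}\|P_{v,J}D_vf\|^2\ge(\Lambda-\varepsilon)\|D_vf\|^2. \tag{7}$$
Here $P_{v,J}$ projects onto the functions $u$ whose sections lie in the space $\mathcal U_m(J)$ of the pinned field. It acts section by section, being a strong limit of products of conditional expectations on $F$ and their complements.

Put $m'=m+R+1$. For such $u$, the function $D_vu$ depends only on $\mathcal E_R(v)\cup\mathcal E_m(J)$ and is killed by $E_v$. Also, $D_v$ commutes with $E_B$ for every $B\subset F$. Hence $D_vu\in\mathcal U_{m'}(J\cup v)$. Since $\langle D_vf,u\rangle=\langle f,D_vu\rangle$, we get
$$\|P_{v,J}D_vf\|\le\|\Pi_{J\cup v,m'}f\| .$$

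Now sum (7) over $v$. The first terms add up to $\langle f,(D^2-\Gamma_R)f\rangle$, and each set $J\cup v$ occurs at most $m+1$ times. Adding (4) gives
$$D^2+m(m+1)W_{m',m'}+\varepsilon(I+D)^2\succeq(\Lambda+c-\varepsilon)D. \tag{8}$$

**Step 3: Contradiction.** Choose a unit vector $f\perp\mathfrak F$ of energy below $\Lambda+c/4$. Let $\theta$ be continuous, equal to $1$ on $[0,\Lambda+c/4]$ and to $0$ beyond $\Lambda+c/2$. Then $g=\theta(D)f$ is orthogonal to $\mathfrak F$ by Lemma 3, and nonzero by Markov's inequality. So $e=\lim\langle g_n,Dg_n\rangle>0$.

Test (8) on $g_n$, use (3), and let $\varepsilon\to0$. This yields $(\Lambda+c/2)e\ge(\Lambda+c)e$, a contradiction. ∎

### C.2 Procedure 2: Completeness Improves Curvature

*Claim. A complete class has curvature $\gamma_*$.*

Take any sequence of fields in the class, and define on $\mathfrak H$
$$X_R=(I+D)^{-1}(\Gamma_R-\gamma_*D)(I+D)^{-1}.$$
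By (5), these operators are uniformly bounded and increase strongly to a self-adjoint operator $X$. We show that $X\succeq0$.

The vectors $g=(I+D)u$ with $u\in\mathcal S_k$ are dense in $\mathfrak S_k$, by Lemma 1(c) with $\theta(x)=1/(1+x)$. Let $u$ have radius $r$ and let $R\ge2r+1$. In $\Gamma_Ru_J$, all pairs acting on the same cluster are present, and pairs acting on different clusters are absent once the separation is large. So $\Gamma_Ru\in\mathcal S_k$ and $\iota\Gamma_Ru=\sum_l(D^{[l]})^2\iota u$. It follows that $X$ preserves $\mathfrak S_k$, and
$$\langle g,Xg\rangle=\lim\Big\langle\iota u_n,\sum_l\big((D^{[l]})^2-\gamma_*D^{[l]}\big)\iota u_n\Big\rangle\ge0 .$$

It remains to consider $\mathfrak F^\perp$, which $X$ also preserves. By completeness, $\theta(D)$ kills $\mathfrak F^\perp$ for every continuous $\theta$ with compact support. By uniform approximation, the same holds if $\theta$ vanishes at infinity. Since $X\succeq-(\Delta+\gamma_*)D(I+D)^{-2}$, we have $X\succeq0$ on $\mathfrak F^\perp$ too.

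If (4) failed for $c=\gamma_*$ and some $\varepsilon$, we could choose a counterexample for each $R=n$. By monotonicity in $R$, this would give a unit vector $g$ with $\langle g,Xg\rangle\le-\varepsilon$. ∎

### C.3 Procedure 3: Induction over Color Classes

Fix an integer $j_0>\Delta/\gamma_*$. Let $\mathfrak M_j$ be the class of mixing fields whose sites can be colored with $j$ colors so that distinct sites within distance $j_0$ have different colors. It is closed under pinning. By greedy coloring, it contains all mixing fields once $j\ge(\Delta+1)^{j_0}$. We prove that $\mathfrak M_j$ has curvature $\gamma_*$ for all $j\ge j_0$.

**Step 1: The base case.** A connected set of $j_0+1$ sites would need $j_0+1$ colors. So in $\mathfrak M_{j_0}$ every connected component $B$ has at most $j_0$ sites, and $\Gamma_{j_0}=\sum_BD_B^2\succeq\gamma_*D$.

**Step 2: Adding a color.** Take a field in $\mathfrak M_{j+1}$, and let $B$ be the complement of one color class. The pinned fields on $B$ belong to $\mathfrak M_j$. Integrating (4) over the pinning and using (5) gives
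$$\sum_{v,w\in B,\ \operatorname{dist}(v,w)\le R}D_vD_w\succeq\gamma_*D_B-\varepsilon(1+\Delta)(I+D)^2 .$$
Here we replaced the induced distance by the original one, which adds only nonadjacent, hence nonnegative, terms.

Sum over the $j+1$ colors. Pairs of equal color appear $j$ times, and other pairs appear $j-1$ times. The left sides therefore add up to at most $j\Gamma_R+\Delta D$, while the operators $D_B$ add up to $jD$. So $\mathfrak M_{j+1}$ has curvature $\gamma_*-\Delta/j>0$. It is complete by Procedure 1, and has curvature $\gamma_*$ by Procedure 2.

After finitely many steps, the class of all mixing fields is complete. This proves Proposition 1. ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorem 1

Suppose that (2) fails for every $r=n$, at a unit vector $f_n$ of some mixing field. Since $T\preceq I$, we have $\langle f_n,W_{k,n}f_n\rangle\le1/n$, so $f\perp\mathfrak F_k$ by (3). Also $\langle f,Tf\rangle\ge\tau^{k+1}+\delta$, where $\tau$ now denotes the limit of the norms on $L_0^2$.

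By Lemmas 2 and 3, $T$ is block diagonal on
$$\mathfrak F_k^\perp=\mathfrak F^\perp\oplus\bigoplus_{j>k}\mathfrak S_j ,$$
and its norm on $\mathfrak S_j$ is at most $\tau^j$. By Lemma 5 and Proposition 1, its range lies in $\mathfrak F$, so it vanishes on $\mathfrak F^\perp$. Hence $\langle f,Tf\rangle\le\tau^{k+1}$, a contradiction. ∎

### D.2 Proof of Theorem 2

Apply Theorem 1 with tolerance $\delta^2$. Let $\Pi$ project onto the closed span of the spaces $\mathcal U_r(J)$ with $|J|\le k$. Then $\|\mathcal C^*(I-\Pi)\|^2\le s^{2k+2}+\delta^2$. Constants are fixed by $\mathcal C$ and $\Pi$, so
$$\|\mathcal Cf-\Pi\mathcal Cf\|\le(s^{k+1}+\delta)\,\mathrm{sd}(f).$$
Now condition on $Z$. This is a contraction that fixes $\mathcal Cf$. It maps $\mathcal U_r(J)$ into $\mathcal V_{k,2r+1}$, because the observations are conditionally independent with local laws. This proves the error bound.

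To bound $s$, let $f$ have mean zero and norm one. The product of $m$ copies of the field is mixing with the same constants, by tensorization of the spectral gap. The function $(\mathcal Cf)^{\otimes m}$ has energy at least $m\gamma_*\|\mathcal Cf\|^{2m}$. By Lemma 5, its energy is at most $C_0$. Taking $m=\lceil2C_0/\gamma_*\rceil$ gives $s\le2^{-1/(2m)}$. ∎

### D.3 Proof of Theorem 3

We work on $L^2_0$. Put $\lambda_j=2\gamma-\delta+j\delta/4$. For $j=0,1,2$, let $\varphi_j$ be the piecewise linear function of $L$ that equals $1$ up to $\lambda_j$ and $0$ beyond $\lambda_{j+1}$. Then $\varphi_0\varphi_1=\varphi_0$ and $\varphi_1\varphi_2=\varphi_1$.

**Step 1: A local dictionary.** Apply Theorem 1 with $k=1$ and tolerance $\eta=e^{-4b}\delta/8$. For each $v$, list an orthonormal basis of $\mathcal U_r(\{v\})$, padded with zeros to a common length $d$. These lists form the columns of a map $S:\mathbb R^{dN}\to L_0^2$ with $SS^*=W_{1,r}$ on $L^2_0$. Since $e^{-\lambda_3}\ge\tau^2+2\eta$, inequality (2) gives
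$$\|S^*f\|^2\ge(\eta/r)\|f\|^2\quad\text{when $f$ has spectrum in }(0,\lambda_3].$$

Let $\Sigma=SS^*+I-\varphi_2$, and split any $f=f_-+f_+$ spectrally at $\lambda_3$. Both $\|f_+\|^2$ and $\|S^*f\|^2$ are at most $\langle f,\Sigma f\rangle$. Moreover,
$$\sqrt{\eta/r}\,\|f_-\|\le\|S^*f\|+\|S\|\|f_+\| .$$
Hence $cI\preceq\Sigma\preceq CI$. As $\varphi_1\Sigma=\varphi_1SS^*$, we have $\varphi_1SS^*\Sigma^{-1}=\varphi_1$.

**Step 2: Features and dynamics.** Define
$$Y=\varphi_1S\,(S^*\Sigma^{-2}S)^{1/2},\qquad \Psi=\varphi_0Y,\qquad K=Y^*LY,$$
and let $\psi$ list the columns of $\Psi$. By Step 1, $YY^*=\varphi_1^2$. Therefore
$$\Psi K=\varphi_0\varphi_1^2LY=L\Psi,\qquad \Psi\Psi^*=\varphi_0^2,\qquad 0\preceq K\preceq\lambda_2I .$$
The first identity gives (a). For centered $f$ we have $w=\Psi^*f$, so $|w|\le\|f\|$. The error in (b) equals $e^{-tL}(I-\varphi_0^2)f$, whose norm is at most $e^{-\lambda_0t}\|f\|$.

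**Step 3: Locality.** Call a map $\mathbb R^{dN}\to L^2_0$ *$\rho$-local* if its columns at $v$ lie in $\mathcal U_\rho(\{v\})$. Call a matrix $\rho$-local if its blocks vanish beyond distance $\rho$. Call a bounded family of either kind *quasi-local* if, for each $\varepsilon$, its members are within $\varepsilon$ in operator norm of $\rho$-local ones, for a common $\rho$.

Sums, products and uniform limits of quasi-local families are quasi-local. If $U,U'$ are quasi-local maps, then so is $U^*U'$ by Lemma 1(a), and so is $\theta(L)U$ by Lemma 1(b,c). The last statement is uniform over our cutoffs, which range over a compact set of functions.

In particular, multiplication by $\Sigma$ preserves quasi-local maps. The inverse and the square root above are uniform limits of polynomials on fixed compact intervals. So $Y$, $\Psi$ and $K=Y^*(L\varphi_2)Y$ are quasi-local, which proves (c). ∎

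### D.4 Proof of Theorem 4

Take $r$ from Theorem 1 for the orders $1$ and $k$, with tolerance $\delta/2$, and put $a=\delta/(2r)$.

**Step 1: Proof of (a).** Let $\mathcal Z$ be the span of the modes with $\tau_i\ge\sigma$. By (2),
$$\langle f,W_{k,r}f\rangle\ge a\|f\|^2\qquad(f\in\mathcal Z). \tag{9}$$
So $\dim\mathcal Z\le\operatorname{rank}W_{k,r}\le CN^k$.

**Step 2: Proof of (b).** Let $\mathcal Z'$ be the span of the symmetrized tensors counted by $\mathsf N_k(\sigma)$. Each factor in such a tensor has eigenvalue at least $\tau^2+\delta$. Tensorizing the order-one case of (9) gives
$$\sum_{v_1,\dots,v_k}\|(\Pi_{v_1,r}\otimes\cdots\otimes\Pi_{v_k,r})F\|^2\ge a^k\|F\|^2\qquad(F\in\mathcal Z'). \tag{10}$$

Let $\mathcal X_\ell$ be the abstract orthogonal sum of the spaces $\mathcal U_r(J)$ with $|J|=k$ and $\operatorname{sep}(J)>\ell$. It maps to $L^2_0$ by summation, denoted $\jmath$, and to symmetric tensors by $\iota$.

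Require that all terms of (9) and (10) vanish except those indexed by $k$ sites at mutual distances above $\ell$. This imposes at most $C_\ell N^{k-1}$ linear conditions. On the remaining subspaces,
$$\|\jmath^*f\|^2\ge a\|f\|^2,\qquad\|\iota^*F\|^2\ge\tfrac14a^k\|F\|^2 .$$
For the second bound, note that multiplication maps $\bigotimes_{v\in J}\mathcal U_r(\{v\})$ into $\mathcal U_r(J)$. By Lemma 4, it changes norms by a factor of at most two when $\ell$ is large.

Let $\theta$ be piecewise linear, equal to $1$ above $\sigma$ and to $0$ below $\sigma-\delta$. Put $a'=\min(a,a^k/4)$ and
$$X=\jmath^*\theta(T)\jmath,\qquad X'=\iota^*\theta(T^{\otimes k})\iota .$$
By the min–max principle, $X$ has at least $\mathsf N_1(\sigma)-C_\ell N^{k-1}$ eigenvalues of size at least $a'$, and $X'$ has at least $\mathsf N_k(\sigma)-C_\ell N^{k-1}$. Their ranks are at most $\mathsf N_1(\sigma-\delta)$ and $\mathsf N_k(\sigma-\delta)$, respectively.

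Finally, $\|X-X'\|\to0$ uniformly as $\ell\to\infty$. Indeed, a sequence of counterexamples would define an element of $\mathcal S_k$, and their equicontinuous cutoffs would converge uniformly on $[0,1]$. This contradicts Lemma 3. Fixing $\ell$ with $\|X-X'\|<a'$ proves both inequalities.

**Step 3: Proof of (c).** The assumptions give $\tau-\tau^2\ge\tau^k-\tau^{k+1}\ge2\delta$. Build $S$ as in D.3, with the present radius and translation-covariant bases. Let $\theta$ rise linearly from $0$ at $\tau-\delta/(2k)$ to $1$ at $\tau$, and be constant elsewhere.

The matrix $S^*\theta(T)S$ is translation invariant. Its norm is at least $a$, by the order-one case of (9) applied to a top mode. It is quasi-local by the rules of D.3, because $T$ is a product of bounded continuous functions of generators and $\theta$ is a uniform limit of polynomials.

Approximate it within $a/4$ by a local matrix, and average the approximant over translations. The Fourier symbol of the approximant is Lipschitz in the frequency, with a bounded constant. So the symbol of $S^*\theta(T)S$ is nonzero at all frequencies within a fixed distance of the one where its norm is largest. Its rank is thus at least $cN$, which gives $\mathsf N_1(\tau-\delta/(2k))\ge cN$.

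Products of $k$ of these eigenvalues are at least $\tau^k-\delta/2\ge\sigma+\delta/2$. Hence $\mathsf N_k(\sigma+\delta/2)\ge(cN)^k/k!$, and (b) with tolerance $\delta/2$ finishes the proof. ∎

## E Auxiliary Lemmas

**Lemma 4 (Factorization).** *For all $k,q,\varepsilon$ there is $\ell$ with the following property. In a mixing field, let $F_1,\dots,F_k$ have at most $q$ sites each and mutual distances at least $\ell$. Then their joint law has density in $[1-\varepsilon,1+\varepsilon]$ relative to the product of their marginals.*

*Proof.* Let $g,g'$ be bounded by one and depend on sets of bounded size at distance at least $\ell-2$. Realize $e^{-tD}$ with independent rate-one clocks and independent update variables. Given the start, the state of $v$ at time $t$ is determined by the randomness in $\mathcal E_\rho(v)$, unless clocks ring in succession along a path of length $\rho$ ending at $v$. That event has probability at most $(\Delta t)^\rho/\rho!$.

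Hence $e^{-tD}(gg')-e^{-tD}g\cdot e^{-tD}g'\to0$ uniformly as $\ell\to\infty$. Integrating gives $|\operatorname{Cov}(g,g')|\le e^{-2\gamma_*t}+o(1)$. Since $t$ is arbitrary, these covariances tend to zero uniformly.

Now fix values $y_l$ on $F_l$, and let $g_l$ be the conditional density of $y_l$ given all other sites. It depends only on the neighbors of $F_l$ and lies in $[e^{-2\beta q},e^{2\beta q}]$. The joint density is $\mathbb E\prod_lg_l$, and the product of the marginal densities is $\prod_l\mathbb Eg_l$. Apply the covariance estimate $k-1$ times. ∎

**Lemma 5 (Bounded Energy).** *In a mixing field, if $g$ depends only on $x_B$, then $E_Bg$ has energy at most $C_0\|g\|^2$, where $C_0=\Delta^2e^{8\beta}/\gamma_*$. Every transfer operator maps the unit ball to functions of uniformly bounded energy.*

*Proof.* The function $E_vf$ is the best approximation of $f$ that does not depend on $x_v$. By Jensen's inequality,
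$$\|D_vf\|^2\le\mathbb E\int\big(f(x)-f(x^{v\to y})\big)^2\nu_v(dy). \tag{11}$$
For a nondegenerate generator this gives $D\preceq2bL$, which settles the case $T=e^{-L}$.

Now let $f=E_Bg$, so that $D_vf=0$ for $v\in B$. Fix $x$ outside $B$ and new values $y_v$ for $v\notin B$. Changing $x_v$ to $y_v$ multiplies the conditional law on $B$ by a density $w_v\le e^{4\beta}$ that depends only on the neighbors of $v$. Thus $f(x^{v\to y_v})-f(x)=\operatorname{Cov}_x(g,w_v)$. For any coefficients $c_v$, mixing gives
$$\operatorname{Var}_x\Big(\sum_vc_vw_v\Big)\le\gamma_*^{-1}\sum_{z\in B}\mathbb E_x\Big(\sum_{v\sim z}c_vD_zw_v\Big)^2\le C_0\sum_vc_v^2 .$$
By duality, $\sum_v\operatorname{Cov}_x(g,w_v)^2\le C_0\operatorname{Var}_x(g)$. Average over $x$ and over $y_v\sim\nu_v$, and use (11). The remaining transfer operators are covered because $E_{V\setminus B}$ produces functions of $x_B$. ∎

**Lemma 6 (Bernstein's Weighted Approximation Theorem; see Lubinsky, 2007).** *For $c>0$ and bounded continuous $\theta:[0,\infty)\to\mathbb R$, there are polynomials $p_m$ with $\sup_{x\ge0}|\theta(x)-p_m(x)|\,e^{-cx}\to0$.*
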